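# One-sided constrained martingale transport with a continuum of marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least value of $\mathbb E\sum_t h(\Delta M_t)$ among martingales with prescribed marginals at all times and jumps $\Delta M\geq-k$, for costs $h$ with convex derivative. For every $k>0$ and every regular flow of marginals, we construct a purely discontinuous martingale with a single downward jump map. It is optimal for every flow if and only if $h$ satisfies an explicit two-parameter inequality. The inequality holds whenever $h'''\geq0\geq h''''$. For $\operatorname{sgn}(z)|z|^p$ with $p>2$, it holds exactly when $p\geq3$. For $(z-\tau)_+^2$, it fails exactly when $-k/2<\tau<0$. Whenever it fails, there is a smooth flow for which $h$ and the cubic cost have no common minimizer. Along the uniform flow from $\mathrm{Unif}[-1,1]$ to $\mathrm{Unif}[-2,2]$, the martingale is optimal for the whole cost class.

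## 1. Introduction

Given $k>0$ and laws $(\mu_t)_{t\in[0,1]}$ increasing in convex order, we study
$$
\inf\ \mathbb E\sum_{0<t\leq1}h(\Delta M_t),\qquad M\text{ a martingale},\quad M_t\sim\mu_t,\quad \Delta M_t\geq-k,
$$
for costs with convex derivative. Bayraktar and Zhang [1] solved the one-period version for $\mathrm{Unif}[-1,1]$ and $\mathrm{Unif}[-2,2]$. They found that one coupling is optimal for all these costs, just as without the constraint. We ask which costs keep a common optimizer when the bound is imposed on jumps and the marginals are general. The answer is a necessary and sufficient condition on $h$.

The optimizer is built from $P_t$, the time derivative of the call price function. A jump from $x$ down to $y$ uses up a triangular part of $P_t$ over $(y,x)$. We first place as many jumps of size exactly $k$ as possible, by solving an obstacle problem. The residual vanishes somewhere in every closed interval of length $k$, and its convex minorants determine the shorter jumps.

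Theorem 2.1 states that the resulting martingale is optimal for all regular flows precisely when $h$ satisfies the *exchange inequality* (2.3). Proposition 2.1 decides this inequality for the standard examples. Proposition 4.1 proves uniqueness of the optimal jump measure for a class containing the cubic cost. Proposition 4.2 characterizes that measure by a strengthening of $\Gamma_k$-left-monotonicity, a condition shown in [1] not to imply optimality.

The proof rests on one identity between triangles (Lemma 2.2). Applied twice, it joins dual solutions across a zero of the residual, which gives an optimal dual measure. When the exchange inequality fails, the same identity gives a strictly better competitor.

In pricing terms, call options of all maturities determine $(\mu_t)$, and $k$ bounds the size of a crash. For $h(z)=z^3$, the value is the lowest model price of the realized third moment. Our optimizer has no upward jumps, so it is also optimal under $|\Delta M|\leq k$. Under that two-sided bound, reflection gives the highest price as well.

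The unconstrained one-period optimizer is the left-curtain coupling [3, 7]. Henry-Labordère, Tan and Touzi [6] identified its continuous-time limit and proved optimality for martingale Spence–Mirrlees costs. They assume smooth marginals for which the time derivative of the distribution function has a single local maximum. Juillet [11] studied such limits for other flows. Our treatment of the residual is an infinitesimal form of the convex-hull construction of Hobson and Norgilas [9]. The relation between call prices and jump measures is the forward equation of local Lévy models [4], and jump costs of this type arise for variance swaps [8].

Duality and necessary conditions under domain constraints are developed in [2]. To our knowledge, [1] is the only earlier construction of a common optimizer for this cost class under a binding one-sided bound. We follow [1] in first removing the transport along the constraint and then treating a residual. The obstacle problem and the exchange identity replace the explicit formulas and estimates used there.

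Section 2 gives the main theorem and reduces it to a static problem. Section 3 constructs the martingale, and Section 4 proves optimality and its converse. Section 5 returns to uniform marginals and to one period. Section 6 summarizes the cost classes.

## 2. The problem and main result

Let $\mathcal Q$ be the set of nonnegative, integrable, locally absolutely continuous functions on $\mathbb R$. Let $\mu=(\mu_t)_{t\in[0,1]}$ be probability laws with a common mean and finite variances. We call $\mu$ *regular* if
$$
\int(x-s)_+\,\mu_t(dx)=\int(x-s)_+\,\mu_0(dx)+\int_0^tP_r(s)\,dr \tag{2.1}
$$
for a jointly Borel function $P$ such that $P_t\in\mathcal Q$ and $P_t(s)\,ds\ll\mu_t$ for every $t$. The last condition says that the local variance exists. No shape condition is imposed on $P_t$. The marginals of Brownian motion and of driftless geometric Brownian motion are regular.

Let $\mathcal M_k(\mu)$ be the class of càdlàg martingales with $M_t\sim\mu_t$ for all $t$ and $\Delta M\geq-k$. The *jump measure* of $M$ is
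$$
\Pi^M=\mathbb E\sum_{t:\,\Delta M_t\neq0}\delta_{(t,M_{t-},M_t)}.
$$

Let $\mathcal H$ consist of the $h\in C^1(\mathbb R)$ with $h(0)=h'(0)=0$ and with $h'$ convex and nonnegative. Put
$$
J_h(M)=\mathbb E\sum_{0<t\leq1}h(\Delta M_t)\in(-\infty,\infty].
$$
Every $C^1$ function with convex derivative belongs to $\mathcal H$ after a quadratic polynomial is subtracted, and our examples are understood in this way. This normalization is natural because the marginals fix the expected quadratic variation.

For $h\in\mathcal H$ there is a finite measure $\rho$ on $[0,k)$ such that
$$
H(r):=-h(-r)=\frac12\int(r-\sigma)_+^2\,\rho(d\sigma),\qquad0\leq r\leq k. \tag{2.2}
$$
In particular, $H(r)/r^2$ and $H'(r)/r$ are bounded and nondecreasing. Square brackets denote divided differences. We say that $h$ satisfies the *exchange inequality* if, for all $a,b>0$ with $a+b<k$,
$$
\Lambda(a,b):=H[b,a+b,k]+\frac1{k-a-b}\int_a^{k-b}\frac{H(r)}{r^2}\,dr-\frac{H(a+b)-H(a)-H(b)}{ab}\geq0. \tag{2.3}
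$$
We write $\Lambda(a,0)$ for the limit as $b\downarrow0$. We call $h$ *strict* if it is $C^2$ on $[-k,0]$ and $h''$ is concave and strictly increasing there. The cubic cost is strict.

**Theorem 2.1 (The costs with a common optimizer).** *Fix $k>0$. For every regular flow $\mu$, Section 3 constructs a purely discontinuous $M^*\in\mathcal M_k(\mu)$ with*
$$
\Pi^{M^*}(dt,dx,dy)=j_t(x)\,dt\,dx\,\delta_{D_t(x)}(dy),\qquad x-k\leq D_t(x)<x.
$$
*For $h\in\mathcal H$, the following are equivalent.*

1. *The cost $h$ satisfies the exchange inequality.*
2. *For every regular flow, $M^*$ minimizes $J_h$ over $\mathcal M_k(\mu)$.*
3. *For every regular flow with smooth positive densities, $h$ and $z^3$ have a common minimizer.*

*Every strict $h$ satisfies these conditions, and all its minimizers have jump measure $\Pi^{M^*}$.*

### 2.1. Reduction to a packing problem

We first separate the problem in time. Let $\Delta_k=\{(x,y):x-k\leq y<x\}$. A jump $(x,y)$ is *full* if $y=x-k$ and *short* otherwise. For a measure $m$ on $\Delta_k$, define
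$$
T_{x,y}(s)=(s-y)\mathbf 1_{\{y<s<x\}},\qquad Km=\int T_{x,y}\,m(dx,dy),\qquad I(m)=\int H(x-y)\,m(dx,dy).
$$
We call $m$ a *packing* of $P\in\mathcal Q$ if $Km\leq P$ everywhere, and a *decomposition* of $P$ if $Km=P$ everywhere. For $f\in C^2$ and $y<x$, Taylor's formula reads
$$
f(y)-f(x)-f'(x)(y-x)=\int T_{x,y}(s)f''(s)\,ds. \tag{2.4}
$$

**Lemma 2.1.** *Let $\mu$ be regular and $M\in\mathcal M_k(\mu)$. The restriction of $\Pi^M$ to downward jumps has the form $dt\,m_t(dx,dy)$, where $m_t$ is a packing of $P_t$ for almost every $t$, and*
$$
J_h(M)\geq-\int_0^1I(m_t)\,dt.
$$
*If almost every $m_t$ is a decomposition, then $M$ is purely discontinuous, it has no upward jumps, and equality holds.*

*Proof.* Let $g\geq0$ be continuous with compact support, and put $f(x)=\int(x-s)_+g(s)\,ds$. In Itô's formula for $f(M)$, the stochastic integral is a martingale. The continuous part and the upward jumps contribute nonnegative terms. By (2.1) and (2.4),
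$$
\int_{(t,t']\times\Delta_k}\Big(\int T_{x,y}\,g\,ds\Big)d\Pi^M\leq\int_t^{t'}\!\!\int P_r\,g\,ds\,dr.
$$
Letting $g\uparrow1$ shows that $(x-y)^2\Pi^M$, restricted to downward jumps, is finite with an absolutely continuous time marginal. This gives the disintegration.

Using countably many $g$, we obtain $Km_t\leq P_t$ almost everywhere, for almost every $t$. The inequality holds everywhere because $Km_t$ is lower semicontinuous. The cost bound follows from $h\geq0$ on $[0,\infty)$.

If $Km_t=P_t$ for almost every $t$, the downward jumps contribute $2\int_0^1\!\int P_t=\operatorname{Var}\mu_1-\operatorname{Var}\mu_0$ to the expected quadratic variation. This is all of it. ∎

### 2.2. The exchange inequality

We now identify the two decompositions that (2.3) compares.

**Lemma 2.2 (Exchange identity).** *Let $u<v<w<u+k$, and put $a=w-v$, $b=v-u$, $c=k-a-b$. Then, everywhere on $\mathbb R$,*
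$$
\frac c{k-b}T_{v,v-k}+\frac{k-a}bT_{w,u}
=T_{w,w-k}+\frac{ck}{b(k-b)}T_{v,u}+\frac cbT_{w,v}+a\int_a^{k-b}T_{v-k+r,\,v-k}\,\frac{dr}{r^2}. \tag{2.5}
$$
*If each $T_{x,y}$ is replaced by $H(x-y)$, the right side minus the left side equals $ac\,\Lambda(a,b)$.*

*Proof.* Translate so that $v=k$. Then $u=k-b$ and $w=k+a$. The integral term equals $cs/u$ on $[0,a]$ and $a-as/u$ on $[a,u]$, and it vanishes elsewhere. Hence both sides equal $cs/u$ on $[0,u]$.

On $[u,k)$, both sides are affine, with initial value $c$ and slope $1+c/u+c/b$. On $[k,w)$, both have initial value $k-a$ and slope $1+c/b$. Both vanish outside $(0,w)$. The last assertion follows by inserting
$$
H[b,a+b,k]=\frac{H(b)}{a(k-b)}-\frac{H(a+b)}{ac}+\frac{H(k)}{c(k-b)}
$$
into (2.3). ∎

**Proposition 2.1 (Testing the inequality).** *Let $h\in\mathcal H$.*

*(a) If $h$ is $C^2$ on $[-k,0]$ and $h''$ is concave there, then (2.3) holds. If $h$ is strict, then $\Lambda(a,b)>0$ for $a>0$, $b\geq0$, $a+b<k$.*

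*(b) If $H(r)=(r-\sigma)_+^2$ with $\sigma\geq k/2$, then (2.3) holds.*

*(c) If (2.3) holds, then $H'(k)\leq\frac k2\big(H''(0+)+H''(k-)\big)$.*

*Proof.* The last fraction in (2.3) equals $H[0,a,b]+H[a,b,a+b]$, and $H(r)/r^2=H[0,0,r]$. Therefore
$$
\Lambda(a,b)=(k-a)H[a,b,a+b,k]-bH[0,0,a,b]+\frac1c\int_a^{k-b}\Big(\frac{H(r)}{r^2}-\frac{H(a)}{a^2}\Big)dr. \tag{2.6}
$$
The integral is nonnegative. So are all third divided differences of $H$, since $H'$ is convex.

(a) Here $H'''$ is nondecreasing. By the Hermite–Genocchi formula, a third divided difference is then nondecreasing in each knot. Thus $H[a,b,a+b,k]\geq H[0,0,a,b]$, and $k-a\geq b$ gives (2.3). For strict $h$, the function $H(r)/r^2$ is strictly increasing. The last term of (2.6) and its limit as $b\downarrow0$ are then positive.

(b) Put $p=\max(a,b)$ and $q=\min(a,b)$. If $p\leq\sigma$, then $H[0,0,a,b]=0$. Otherwise $0<p-\sigma<\sigma-q$, and
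$$
H[0,0,a,b]=\frac{(p-\sigma)^2}{p^2(p-q)},\qquad H[a,b,a+b,k]=\frac{(\sigma-q)^2}{p(p-q)(k-q)}.
$$
It suffices to check $p(k-a)\geq b(k-q)$. This is an equality if $b=p$. If $a=p$, it reads $(p-q)(k-p-q)\geq0$.

(c) In (2.3), let $a\downarrow0$ and then $b\uparrow k$. ∎

Part (c) excludes $H(r)=r^p$ for $2<p<3$ and $H(r)=(r-\sigma)_+^2$ for $0<\sigma<k/2$. It also excludes $h(z)=e^{\gamma z}$ with $\gamma>0$, for which $H''$ is strictly concave.

## 3. Construction of the martingale

Fix $P\in\mathcal Q$. We construct a decomposition $m^*$ of $P$ that does not depend on the cost, and then apply the construction to each $P_t$.

### 3.1. Full jumps and the residual

We determine the full jumps by Perron's method. The closure under suprema used below is the mechanism behind least-element theorems in linear programming [5].

Identify a measure $n$ on $\mathbb R$ with its image under $x\mapsto(x,x-k)$. If $N(x)=n((x,\infty))$ is finite, then
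$$
Kn(s)=LN(s):=kN(s)-\int_s^{s+k}N(r)\,dr.
$$
A closed set is *$k$-dense* if it meets every closed interval of length $k$. Equivalently, its *gaps*, the components of its complement, have length at most $k$.

**Proposition 3.1 (The obstacle problem).** *There is exactly one measure $n^*$ such that $Kn^*\leq P$, with equality on a closed $k$-dense set that carries $n^*$. It is finite and absolutely continuous, and $R:=P-Kn^*$ belongs to $\mathcal Q$.*

*Proof. Existence.* Let $\mathcal N$ be the set of nonincreasing real functions $N$ with $N(+\infty)=0$ and $LN\leq P$. Integrating this inequality over $(x-k,\infty)$ gives $N(x)\leq2k^{-2}\int_{x-k}^\infty P$. Thus $N^*=\sup\mathcal N$ is bounded and vanishes at $+\infty$. Set
$$
B(s)=\frac1k\Big(P(s)+\int_s^{s+k}N^*(r)\,dr\Big),\qquad\widetilde N(x)=\inf_{s\leq x}B(s).
$$
Every $N\in\mathcal N$ lies below $B$, so $N^*\leq\widetilde N\leq B$. It follows that $L\widetilde N\leq P$. Also $\widetilde N(+\infty)=0$, because $P$ is integrable. Hence $N^*=\widetilde N$.

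As the running infimum of $B$, the function $N^*$ is locally absolutely continuous, and it is locally constant on $\{B>N^*\}$. It is therefore the tail of an absolutely continuous measure $n^*$ carried by the zero set of $R=k(B-N^*)$. If $R$ were positive on $[x-k,x]$, then $N^*+\varepsilon\mathbf 1_{(-\infty,x)}$ would belong to $\mathcal N$ for small $\varepsilon>0$. So the zero set is $k$-dense.

*Uniqueness.* Let $n$ have the stated property on a set $F$, and let $N$ be its tail. Since $Kn(x-)=Kn(x)+k\,n(\{x\})$ and $P$ is continuous, $n$ has no atoms. The function $W=N^*-N$ is continuous and nonnegative, and it vanishes at $+\infty$. It satisfies $LW\leq0$ on $F$ and is nonincreasing on each gap of $F$.

Suppose that $W$ has a positive maximum on $[z_0,\infty)$ for some $z_0\in F$. Let $y$ be the largest maximizer, and let $z=\max(F\cap[z_0,y])$. Then $z$ is also a maximizer, and $y<z+k$. The inequality $LW(z)\leq0$ forces $W=W(z)$ on $[z,z+k]$, contradicting the choice of $y$. Hence $W=0$. ∎

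From now on, $Z=\{R=0\}$.

### 3.2. Decomposition of the residual

We decompose $R$ into short jumps, each within the closure of a gap of $Z$. For $x$ in a gap $(\alpha,\beta)$, put
$$
S(x)=\sup_{\alpha\leq y<x}R[y,x].
$$
Let $A$ be the set of $x\notin Z$ at which $R'(x)$ exists and $R'(x)<S(x)$. For $x\in A$, the supremum is attained. Let $D(x)$ be the smallest maximizer, and put
$$
j(x)=\frac{S(x)-R'(x)}{x-D(x)}.
$$
For $x\notin A$, put $D(x)=x-k$ and $j=dn^*/dx$. Define
$$
\bar m=\mathbf 1_A(x)j(x)\,dx\,\delta_{D(x)}(dy),\qquad m^*=n^*+\bar m=j(x)\,dx\,\delta_{D(x)}(dy).
$$

Let $\Phi_x$ be the greatest convex minorant of $R$ on $(-\infty,x]$. If $z\in Z$ and $z\leq x$, then $\Phi_x$ vanishes on $(-\infty,z]$ and equals the convex minorant of $R|_{[z,x]}$ on $[z,x]$. For a packing $m$, put
$$
\Phi^m_x(s)=\int_{\{v>x\}}(s-y)_+\,m(dv,dy),\qquad s\leq x.
$$
This is a convex minorant of $Km$ on $(-\infty,x]$, and $\Phi^m_x(x)=Km(x)$. These functions determine $m$, since their left derivatives are $m\{v>x,\,y<s\}$. By (2.2) and Fubini's theorem,
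$$
I(m)=\iint\Phi^m_{s+\sigma}(s)\,ds\,\rho(d\sigma). \tag{3.1}
$$

**Lemma 3.1.** *We have $\Phi^{\bar m}_x=\Phi_x$ for every $x$. In particular, $K\bar m=R$, and $m^*$ is a decomposition of $P$.*

*Proof.* Both functions vanish at $s$ if $[s,x]$ meets $Z$. So fix $s$ in a gap $(\alpha,\beta)$. For $s<x\leq\beta$,
$$
\Phi_x(s)=\inf_{\alpha\leq y\leq s<v\leq x}\ell(y,v),\qquad\ell(y,v)=R(y)+(s-y)R[y,v].
$$
At points of differentiability of $R$,
$$
\partial_v\ell(y,v)=\frac{s-y}{v-y}\big(R'(v)-R[y,v]\big).
$$
Its absolute value is at most $|R'(v)|+\max_{[\alpha,\beta]}R/(v-s)$. Thus $x\mapsto\Phi_x(s)$ is nonincreasing and locally absolutely continuous on $(s,\beta]$, and it vanishes at $\beta$. By continuity of $R$, $\ell(y,v)\to R(s)$ uniformly in $y$ as $v\downarrow s$. It remains to prove
$$
\partial_x\Phi_x(s)=-\mathbf 1_A(x)(s-D(x))_+\,j(x) \tag{3.2}
$$
at every $x\in(s,\beta)$ where this derivative and $R'(x)$ exist.

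Suppose that $S(x)$ is attained at some $y<s$, and take the smallest such $y$. The line through $(y,R(y))$ and $(x,R(x))$ lies below $R$ on $[\alpha,x]$. Hence $\Phi_x(s)=\ell(y,x)$, whereas $\Phi_v(s)\leq\ell(y,v)$ for $v$ near $x$. The two derivatives agree at $x$, which is (3.2).

Otherwise the right side of (3.2) is zero. If $\Phi_x(s)=R(s)$, then $v\mapsto\Phi_v(s)$ is constant on $[s,x]$. If not, let $(y,v)$ be the component of $\{\Phi_x<R\}$ containing $s$. We have $v<x$, since $v=x$ would make $y$ a maximizer for $S(x)$. Thus $\Phi_{x'}(s)=\ell(y,v)$ for $x'\in[v,x]$. In both cases the derivative is zero. ∎

If $P(x)=0$, then $x\in Z$ and $N^*$ is constant on $[x,x+k]$. Consequently $j=0$ almost everywhere on $\{P=0\}$.

### 3.3. From decompositions to martingales

We realize a family of decompositions as a jump measure, using the following special case of [12, Theorem 1.5].

Let $\nu_{t,x}$ be a Borel family of measures on $[x-k,x)$ such that $\int(y-x)^2\nu_{t,x}(dy)$ is bounded, and put
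$$
\mathcal L_tf(x)=\int\big(f(y)-f(x)-f'(x)(y-x)\big)\nu_{t,x}(dy).
$$
Suppose that a weakly continuous curve of probability laws satisfies $\mu_t(f)=\mu_0(f)+\int_0^t\mu_r(\mathcal L_rf)\,dr$ for all $f\in C_c^2$. Then it is the marginal flow of a càdlàg solution $X$ of the martingale problem for $\mathcal L$. By [10, Theorem II.2.42], $X-X_0$ is a purely discontinuous martingale with jump kernel $\nu$.

**Proposition 3.2 (Realization).** *Let $\mu$ be regular. Let $(m_t)$ be a Borel family of decompositions of $(P_t)$, with the first marginal of $m_t$ absolutely continuous with respect to $\mu_t$. Then some $M\in\mathcal M_k(\mu)$ has $\Pi^M=dt\,m_t$.*

*Proof.* Outside $[0,1]$, extend $\mu_t$ constantly and $m_t$ by zero. Let $\vartheta_t$ be the first marginal of $(x-y)^2m_t$. The measure $\bar\vartheta=\int_0^1\vartheta_t\,dt$ is finite. With $c_\varepsilon=(1+\varepsilon\bar\vartheta(\mathbb R))^{-1}$, put
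$$
\mu^\varepsilon_t=c_\varepsilon\Big(\frac1\varepsilon\int_{t-\varepsilon}^t\mu_r\,dr+\varepsilon\bar\vartheta\Big),\qquad m^\varepsilon_t=\frac{c_\varepsilon}\varepsilon\int_{t-\varepsilon}^tm_r\,dr.
$$
Then $m^\varepsilon_t(dx,dy)=\mu^\varepsilon_t(dx)\nu^\varepsilon_{t,x}(dy)$ for a Borel kernel whose variance rate $v^\varepsilon(t,x)=\int(y-x)^2\nu^\varepsilon_{t,x}(dy)$ is at most $\varepsilon^{-2}$. The forward equation follows from (2.1) and (2.4). The cited theorem gives a process $X^\varepsilon$ with marginals $\mu^\varepsilon_t$ and jump measure $dt\,m^\varepsilon_t$.

For $C>0$, convexity of the positive part gives
$$
\mathbb E\int_0^\infty\big(v^\varepsilon(t,X^\varepsilon_t)-C\big)_+dt\leq\omega(C):=\int_0^1(\vartheta_t-C\mu_t)^+(\mathbb R)\,dt. \tag{3.3}
$$
Since $\vartheta_t\ll\mu_t$, we have $\omega(C)\to0$ as $C\to\infty$. For stopping times $\tau\leq\tau'\leq\tau+\delta$, it follows that $\mathbb E|X^\varepsilon_{\tau'}-X^\varepsilon_\tau|^2\leq C\delta+\omega(C)$. Also $\mu_t^\varepsilon\to\mu_t$ weakly. Aldous's criterion gives a limit point $M$ in the Skorokhod space on $[0,\infty)$.

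The jumps of $M$ lie in $[-k,0]$. Its marginals are $\mu_t$ for a dense set of times, and hence for all times by right continuity. It is a martingale because the increments of $X^\varepsilon$ are bounded in $L^2$.

Finally, let $g$ be continuous with compact support in $(0,\infty)\times\{x\neq y\}$. The functional $\sum_tg(t,X_{t-},X_t)$ is continuous on the Skorokhod space, and $|g|$ is at most a multiple of $(x-y)^2$. For $X^\varepsilon$, split the sum according to whether $v^\varepsilon(t,X^\varepsilon_{t-})\leq2C$. The first part is bounded in $L^2$, uniformly in $\varepsilon$. By (3.3), the second has $L^1$ norm $O(\omega(C))$. The sums are thus uniformly integrable, and $\int g\,d\Pi^M=\iint g\,dm_t\,dt$. ∎

Now apply Sections 3.1 and 3.2 to each $P_t$. The conditions of Proposition 3.1 define a Borel graph in $[0,1]\times C(\mathbb R)$, so $t\mapsto N_t^*$ is Borel. The formulas then give jointly Borel versions of $D_t(x)$ and $j_t(x)$. Moreover, $j_t(x)\,dx\ll P_t(x)\,dx\ll\mu_t$.

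Let $M^*$ be a martingale given by Proposition 3.2 for $(m_t^*)$. By Lemma 2.1, it is purely discontinuous and
$$
J_h(M^*)=-\int_0^1I(m_t^*)\,dt. \tag{3.4}
$$

## 4. Optimality

Fix $P\in\mathcal Q$. For a locally finite, possibly signed, measure $\lambda$ on $\mathbb R$, define the dual gap
$$
G(x,y)=\int T_{x,y}\,d\lambda-H(x-y),\qquad(x,y)\in\Delta_k.
$$
If $\lambda\geq0$ and $G\geq0$, every packing $m$ satisfies
$$
I(m)\leq\int Km\,d\lambda\leq\int P\,d\lambda. \tag{4.1}
$$
We seek $\lambda$ for which $m^*$ gives equality. Integrating (2.5) against $\lambda$ yields
$$
\begin{aligned}
\frac c{k-b}G(v,v-k)+\frac{k-a}bG(w,u)={}&G(w,w-k)+\frac{ck}{b(k-b)}G(v,u)+\frac cbG(w,v)\\
&+a\int_a^{k-b}G(v-k+r,v-k)\frac{dr}{r^2}+ac\,\Lambda(a,b).
\end{aligned} \tag{4.2}
$$
Taking the right derivative of $G$ in $y$ gives the implication
$$
G(x,y)=0\ \text{ and }\ G(x,\cdot)\geq0\text{ on }(y,x)\quad\Longrightarrow\quad\lambda((y,x))\leq H'(x-y). \tag{4.3}
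$$

### 4.1. The dual inequality

We construct a dual measure between two zeros of $R$ and then join the pieces. Put $\Psi(s)=\int\Phi_{s+\sigma}(s)\,\rho(d\sigma)$. By (3.1) and Lemma 3.1, $\int\Psi=I(\bar m)$.

**Lemma 4.1 (The dual between two zeros).** *Let $z,z'\in Z$ with $0<z'-z\leq k$. There is a finite measure $\lambda_{z,z'}$ on $(z,z')$ such that*
$$
G(x,y)\geq0\ \text{ for }z\leq y<x\leq z',\qquad G(z',z)=0,\qquad\int R\,d\lambda_{z,z'}=\int_z^{z'}\Psi.
$$

*Proof.* For $z<s\leq x<z'$, take the nearest points of $\{\Phi_x=R\}$ in $[z,s]$ and in $[s,x]$. Let $\kappa_{s,x}$ be the law on these points with mean $s$. This is a Borel kernel, and $\int R\,d\kappa_{s,x}=\Phi_x(s)$. Set
$$
\lambda_{z,z'}=\iint\mathbf 1_{\{z<s<z'-\sigma\}}\,\kappa_{s,s+\sigma}\,ds\,\rho(d\sigma).
$$
Discard the mass at $z$, where all the relevant integrands vanish. The formula for $\int R\,d\lambda_{z,z'}$ holds because $\Phi_{s+\sigma}(s)=0$ when $s\leq z'\leq s+\sigma$.

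If $s+\sigma<x$, then $T_{x,y}=(\cdot-y)_+$ on the support of $\kappa_{s,s+\sigma}$. Jensen's inequality gives $\int T_{x,y}\,d\kappa_{s,s+\sigma}\geq(s-y)_+$, with equality for $y=z$. Integration in $s$ and $\sigma$ proves the assertions about $G$. ∎

Call a nonnegative measure on $(-\infty,z)$ *tight at $z$* if it is finite on bounded sets, $G\geq0$ on $\Delta_k\cap\{x\leq z\}$, and $G(z,z-k)=0$.

**Lemma 4.2 (Joining dual measures).** *Assume (2.3). Let $z,z'$ be as in Lemma 4.1, put $d=z'-z$, and let $\lambda$ be tight at $z$. For some $\theta\in[0,H'(k)]$, the measure $\lambda+\theta\delta_z+\lambda_{z,z'}$ is tight at $z'$. One can take $\theta=H'(k)$ if $d=k$, and $\theta\geq d\,\Lambda(d,0)$ if $d<k$.*

*Proof.* Let $G$ be the dual gap of the new measure. For any real $\theta$, it is nonnegative when $x\leq z$ or $z\leq y<x\leq z'$, and
$$
G(z,z-k)=G(z',z)=0.
$$
Only pairs with $y<z<x\leq z'$ remain.

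If $d=k$ and $\theta=H'(k)$, such a pair satisfies
$$
G(x,y)\geq(z-y)H'(k)+H(x-z)-H(x-y)\geq0.
$$

If $d<k$, choose $\theta\in\mathbb R$ so that $G(z',z'-k)=0$. This is possible because $T_{z',z'-k}(z)>0$. We apply (4.2) twice.

*Full jumps.* For $z<x<z'$, take $(u,v,w)=(z,x,z')$. The second term on the left and the first term on the right vanish. The pairs in the integral have sources at most $z$. All terms on the right are therefore nonnegative, and $G(x,x-k)\geq0$.

*Short jumps.* For $x-k<y<z<x\leq z'$, take $(u,v,w)=(y,z,x)$. The first term on the left vanishes. The first term on the right is nonnegative by the preceding step, and the remaining pairs on the right lie on one side of $z$. With $a=x-z$ and $b=z-y$, we obtain
$$
\frac{k-a}b\,G(x,y)\geq ac\,\Lambda(a,b)\geq0. \tag{4.4}
$$

*The atom.* Take $x=z'$ and let $b\downarrow0$. Then
$$
\frac{G(z',z-b)}b\longrightarrow\theta+\lambda_{z,z'}((z,z'))-H'(d)\leq\theta,
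$$
by (4.3). Thus (4.4) gives $\theta\geq d\,\Lambda(d,0)\geq0$. Applying (4.3) at $(z',z'-k)$ gives $\theta\leq H'(k)$. ∎

**Theorem 4.1 (Optimality and dual attainment).** *Assume (2.3). There is a locally finite measure $\lambda\geq0$ such that*
$$
G\geq0\text{ on }\Delta_k,\qquad G(z,z-k)=0\text{ for }z\in Z,\qquad\int P\,d\lambda=I(m^*).
$$
*Hence $m^*$ maximizes $I$ among the packings of $P$. If $h$ is strict, $\lambda$ can be chosen with an atom at the left endpoint of every gap of $Z$.*

*Proof.* Choose increasing finite sets $Z_i\subset Z$ whose consecutive points are at most $k$ apart. Require their union to be dense in $Z$ and to contain all endpoints of gaps. Such sets exist because the map $z\mapsto\max(Z\cap[z,z+k])$ advances by more than $k$ in two steps.

On $(-\infty,\min Z_i)$, take the measure $2H(k)k^{-2}\,ds$. It is tight at $\min Z_i$, since $H(r)/r^2$ is nondecreasing. Apply Lemma 4.2 successively along $Z_i$, and call the result $\lambda_i$. Its dual gap is nonnegative for $x\leq\max Z_i$ and vanishes at $(z,z-k)$ for every $z\in Z_i$. Moreover,
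$$
\int R\,d\lambda_i\leq\frac{2H(k)}{k^2}\int_{-\infty}^{\min Z_i}R+I(\bar m).
$$

Let $z<z'$ be consecutive points of some $Z_{i_0}$. For $i\geq i_0$, (4.3) and the bound on $\theta$ give $\lambda_i([z,z'))\leq2H'(k)$. A subsequence therefore converges vaguely to a measure $\lambda$.

For $y<x'<x$, a continuous compactly supported function lies between $T_{x',y}$ and $T_{x,y}$. Hence $\int T_{x,y}\,d\lambda\geq H(x'-y)$. Letting $x'\uparrow x$ gives $G\geq0$.

The functions $R$ and $T_{x,y}$ are nonnegative and lower semicontinuous. Thus $\int R\,d\lambda\leq I(\bar m)$, and $G(z,z-k)\leq0$ on $\bigcup_iZ_i$. By Fatou's lemma, $z\mapsto G(z,z-k)$ is lower semicontinuous, so it vanishes on all of $Z$. Since $Z$ carries $n^*$,
$$
\int P\,d\lambda=\int Kn^*\,d\lambda+\int R\,d\lambda\leq H(k)\,n^*(\mathbb R)+I(\bar m)=I(m^*).
$$
Together with (4.1), this proves equality and optimality.

The endpoints of a gap $(\alpha,\beta)$ are consecutive in $Z_i$ for large $i$. For strict $h$, Lemma 4.2 and Proposition 2.1(a) bound $\lambda_i(\{\alpha\})$ below by a positive constant. This bound passes to the vague limit. ∎

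### 4.2. Uniqueness and a support condition

We characterize $m^*$ first by optimality and then by its support.

**Proposition 4.1.** *If $h$ is strict, $m^*$ is the only packing of $P$ that maximizes $I$.*

*Proof.* Let $m=n+m'$ be an optimal packing, split into full and short jumps. Take $\lambda$ from Theorem 4.1. Equality in (4.1) gives $G=0$ almost everywhere for both $m$ and $m^*$. It also gives $Km=P$ $\lambda$-almost everywhere.

Since $\Lambda>0$, identity (4.2) shows that $G(v,v-k)$ and $G(w,u)$ cannot both vanish when $u<v<w<u+k$. Thus almost no jump of $m'$ passes over a point of $Z$, and $Km=Kn$ on $Z$. Conversely, every $v\notin Z$ satisfies $K\bar m(v)>0$, so it lies strictly inside a short jump with $G=0$. Hence $n$ is carried by $Z$.

For $z\in Z$ and $0<\varepsilon<k$, we have $\lambda(Z\cap[z,z+\varepsilon))>0$. Indeed, if this interval is not contained in $Z$, it contains the left endpoint of a gap. If it is contained in $Z$, use $G(z+\varepsilon,z)\geq0$ and $H(\varepsilon)>0$. Right continuity of $Kn$ now gives $Kn=P$ throughout $Z$. By Proposition 3.1, $n=n^*$.

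Consequently $Km'\leq R$, so $\Phi^{m'}_x\leq\Phi_x$. Since $I(m')=I(\bar m)$ and $\rho$ has full support, (3.1) gives $\Phi^{m'}_x(s)=\Phi_x(s)$ on a dense subset of $\{0<x-s<k\}$. Approximating $s$ from below and $x$ from above extends this equality to the whole strip. Both functions vanish for $x-s\geq k$. Therefore $m'=\bar m$. ∎

Call $\Sigma\subset\Delta_k$ *strongly left-monotone* if it contains no $(x,y),(x',y')$ with
$$
y<y'<x<x'\qquad\text{and}\qquad y'>x'-k.
$$
In words, only a full jump may land inside a jump from a lower source. The direct analogue of $\Gamma_k$-left-monotonicity [1, 2] excludes these crossings only when $y\geq x'-k$.

**Proposition 4.2.** *The measure $m^*$ is the only decomposition of $P$ carried by a strongly left-monotone set.*

*Proof.* The graph of $D$ over $A\cup Z$ carries $m^*$. Suppose it contains a forbidden pair. Then $x$ and $x'$ belong to $A$ and to the same gap $(\alpha,\beta)$. Let $\ell$ and $\ell'$ be the lines interpolating $R$ at $\{y,x\}$ and $\{y',x'\}$. They lie below $R$ on $[\alpha,x]$ and $[\alpha,x']$, respectively.

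Thus $\ell'-\ell$ is nonpositive at $y$ and $x$, and nonnegative at $y'$. Hence $\ell=\ell'$, and $R-\ell$ has an interior minimum at $x$. This gives $R'(x)=S(x)$, contrary to $x\in A$.

Conversely, let $m=n+m'$ be a decomposition carried by such a set $\Sigma$. The intervals $(y,x)$ of the short jumps in $\Sigma$ are nested or disjoint. The complement $F$ of their union is therefore $k$-dense. The support condition forces $F$ to carry $n$, and $Kn=P$ on $F$. By Proposition 3.1, $n=n^*$ and $Km'=R$.

The convex minorant $\Phi^{m'}_x$ of $R$ touches $R$ at $x$ and on $Z\cap(-\infty,x]$. By the support condition, it also touches $R$ at every target $y'<x$ of a short jump in $\Sigma$ from a source above $x$. It is therefore affine on each component of $\{\Phi_x^{m'}<R\}$, and these components are bounded. Hence $\Phi^{m'}_x=\Phi_x$ and $m'=\bar m$. ∎

### 4.3. A counterexample for every other cost

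We turn a violation of (2.3) into a smooth example.

**Proposition 4.3.** *If $\Lambda(a,b)<0$ for some $a,b$, there is a nonnegative $P\in C_c^\infty$ with a decomposition $m$ such that $I(m)>I(m^*)$. The first marginal of $m$ can be chosen absolutely continuous.*

*Proof.* Take $(u,v,w)=(k-b,k,k+a)$ in (2.5). Let $m_1$ be the measure represented by its left side, and $m_0$ the measure represented by its last three terms. By Lemma 2.2,
$$
I(m_1)>H(k)+I(m_0). \tag{4.5}
$$
The function $R_0=Km_0$ vanishes at $u$, at $k$, and outside $(0,w)$. It is right continuous, and its only discontinuities are at $k$ and $w$.

*The function $P$.* For small $\eta>0$, the set
$$
F_\eta=(-\infty,-\eta]\cup\{u,k\}\cup[w-2\eta,\infty)
$$
is $k$-dense. Choose smooth, nonnegative, uniformly bounded functions $R_\eta$ that vanish on $F_\eta$, converge to $R_0$ in $L^1$, and satisfy
$$
R_\eta\geq R_0\text{ on }[0,a],\qquad R_\eta\geq R_0-\eta\text{ on }[a,k-\eta]\cup[k,w-3\eta].
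$$
Let $n_\eta$ have a smooth probability density supported in $[w-2\eta,w-\eta]$, and put $P=Kn_\eta+R_\eta$. By Proposition 3.1, $n^*=n_\eta$ and $R=R_\eta$.

*The value of $m^*$.* Put $f(r)=H'(r)/r$, so that $H(x-y)=\int T_{x,y}(s)f(s-y)\,ds$. Let $z_\eta(s)$ be the left endpoint of the gap of $F_\eta$ containing $s$. No jump of $\bar m$ passes over $F_\eta$, and $f$ is nondecreasing. Hence
$$
I(m^*)\leq H(k)+\int R_\eta(s)f(s-z_\eta(s))\,ds\longrightarrow H(k)+I(m_0)
$$
as $\eta\downarrow0$. The limit has this value because every jump of $m_0$ spans part of one of $(0,u)$, $(u,k)$, $(k,w)$ and lands at its left endpoint.

*A better packing.* We claim that
$$
\frac c{k-b}T_{k-\eta,0}+\frac{k-a}bT_{w-3\eta,u}\leq P.
$$
For $s\leq w-2\eta$, we have $Kn_\eta(s)\geq(s-a+\eta)_+$. On $[0,k-\eta]\cup[k,w-3\eta]$, this gives $P\geq T_{w,a}+R_0=Km_1$. On $(k-\eta,k)$, the left side equals $(k-a)(s-u)/b\leq s-a\leq P(s)$. Elsewhere it vanishes.

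The value of this two-atom packing tends to $I(m_1)$. By (4.5), it exceeds $I(m^*)$ for small $\eta$.

Finally, spread each atom $(x,y)$ according to the law of $(x-\delta+\xi,\,y+\delta+\xi)$, where $\xi$ has a smooth density supported in $(-\delta,\delta)$. For small $\delta$, this gives a packing $m_2$ with $Km_2$ smooth and $I(m_2)>I(m^*)$. Add the decomposition of $P-Km_2$ from Section 3, whose value is nonnegative. ∎

*Proof of Theorem 2.1.* The martingale $M^*$ was constructed in Section 3.3. Lemma 2.1, (3.4) and Theorem 4.1 show that (1) implies (2). Propositions 2.1(a) and 4.1, together with Lemma 2.1, give the assertion about strict costs. Since $z^3$ is strict, (2) implies (3).

Suppose that (1) fails, and take $P$ and $m$ from Proposition 4.3. Let $\varphi$ be the standard normal density. For small $\varepsilon>0$, the flow
$$
\mu_t(ds)=\big(\varphi(s)+\varepsilon tP''(s)\big)\,ds
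$$
is regular, has smooth positive densities, and satisfies $P_t=\varepsilon P$. Every minimizer of the cubic cost has jump measure $\varepsilon\,dt\,m^*$, so its $h$-cost is $-\varepsilon I(m^*)$. Proposition 3.2 gives an admissible martingale with the smaller cost $-\varepsilon I(m)$. Thus (3) fails. ∎

## 5. Examples

### 5.1. Uniform marginals

We show that a shape condition on $P$ restores optimality for the whole class $\mathcal H$. The use of truncated quadratics and a Volterra equation follows [1].

**Proposition 5.1.** *Suppose that $P\in\mathcal Q$ vanishes on $(-\infty,\alpha]$ and that $P(s)/(s-\alpha)$ is nonincreasing on $(\alpha,\infty)$. Then $D(x)=\max(\alpha,x-k)$ $m^*$-almost everywhere, and $m^*$ is an optimal packing for every $h\in\mathcal H$.*

*Proof.* Every packing is carried by $\{y\geq\alpha\}$. On the closure of a gap $(z,z')$, the function $Kn^*$ agrees with $\Phi^{n^*}_{z'}$, which is convex and vanishes at $\alpha$. Thus $R(s)/(s-\alpha)$ is nonincreasing there. This forces $z=\alpha$ and $D=\alpha$ on $A$, proving the formula for $D$.

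By (2.2), it suffices to treat $H(r)=\frac12(r-\sigma)_+^2$. On $(\alpha,\infty)$, let $\lambda$ have the density defined by
$$
g(s)=\Big(1-\frac\sigma{s-\alpha}\Big)_+\quad(s\leq\alpha+k),\qquad g(s)=\frac1k\int_{s-k}^sg(r)\,dr\quad(s>\alpha+k).
$$
Picard iteration gives a solution with $0\leq g\leq1$. The first formula gives $G(x,\alpha)=0$ for $x\leq\alpha+k$. The second gives $\frac d{dx}G(x,x-k)=0$ for $x>\alpha+k$.

Hence $G(x,\cdot)$ vanishes at $\max(\alpha,x-k)$. It is nonnegative for $y\geq x-\sigma$, where the cost term vanishes. It is concave for $y\leq x-\sigma$, where its second derivative is $g-1$. So $G\geq0$ for $y\geq\alpha$, and (4.1) holds with equality at $m^*$. ∎

The flow $\mu_t=\mathrm{Unif}[-1-t,1+t]$ joins the two laws of [1]. Here
$$
P_t(s)=\frac14\Big(1-\frac{s^2}{(1+t)^2}\Big)_+,
$$
so Proposition 5.1 applies. For every $k>0$, the martingale $M^*$ jumps from $x$ to $\max(-1-t,\,x-k)$ and minimizes every cost in $\mathcal H$. The one-period problem, by contrast, is feasible only for $k\geq1$.

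### 5.2. One period with close marginals

We show that $m^*$ also solves the one-period problem to first order. Let $V_k(h;\mu,\nu)$ be the infimum of $\mathbb E\,h(Y-X)$ over martingale couplings of two laws $\mu,\nu$ with $Y\geq X-k$.

**Proposition 5.2.** *Let $P\in C_c^2$ be nonnegative. Let $\mu$ have finite variance and a continuous density that is positive on $\operatorname{supp}P$. Put $\nu_\varepsilon=\mu+\varepsilon P''(s)\,ds$. If $h\in\mathcal H$ satisfies (2.3), then*
$$
V_k(h;\mu,\nu_\varepsilon)=-\varepsilon I(m^*)+o(\varepsilon).
$$

*Proof.* For an admissible coupling,
$$
\varepsilon P(s)=\mathbb E\big[(Y-s)_+-(X-s)_+-\mathbf 1_{\{X>s\}}(Y-X)\big]\geq\mathbb E\big[T_{X,Y}(s);\,Y<X\big].
$$
Its downward part is thus a packing of $\varepsilon P$, and Theorem 4.1 gives the lower bound.

For the upper bound, fix $\delta>0$. Replace each jump with $r=x-y>4\delta$ by a martingale move from $x-2\delta$. This move sends mass $1$ to $y+\delta$ and mass $(r-3\delta)/\delta$ to $x-\delta$. Average it over shifts with a smooth density supported in $(-\delta,\delta)$. The resulting increase in call prices is at most $T_{x,y}$ and has integral $(r-3\delta)(r-2\delta)/2$.

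Integration against $m^*$ gives a transport that increases call prices by a smooth function $P_\delta\leq P$, with $\int(P-P_\delta)\to0$ as $\delta\downarrow0$. Since $h(\delta)=O(\delta^2)$, its cost tends to $-I(m^*)$ by dominated convergence.

Write $P-P_\delta$ as a finite sum of nonnegative $C^2$ functions $Q_i$ with supports of diameter at most $k$. The negative part of $Q_i''$ precedes its positive part in convex order, so Strassen's theorem [13] gives a martingale transport between them. These transports satisfy $|y-x|\leq k$ and have total cost $O(\int(P-P_\delta))$.

The combined transport has a bounded source density, supported in $\operatorname{supp}P$. For small $\varepsilon$, we can multiply it by $\varepsilon$ and leave the rest of $\mu$ in place. This gives an admissible coupling of $\mu$ and $\nu_\varepsilon$. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. ∎

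## 6. Conclusion

Under the bound $\Delta M\geq-k$, the costs that share an optimizer with the cubic for every regular flow form the convex cone defined by (2.3). Table 1 collects the consequences of Proposition 2.1.

**Table 1.** Costs up to quadratic polynomials, with $\gamma>0$.

| Cost $h(z)$ | Is $M^*$ optimal for every regular flow? |
|---|---|
| $h'''\geq0\geq h''''$, such as $z^3$ and $-e^{-\gamma z}$ | Yes |
| $\operatorname{sgn}(z)\lvert z\rvert^p$ with $p>2$ | Exactly when $p\geq3$ |
| $(z-\tau)_+^2$ | Exactly when $\tau\leq-k/2$ or $\tau\geq0$ |
| $e^{\gamma z}$ | No |

**Remark 6.1 (Scope).** Uniqueness is asserted for the jump measure, not for the law of the process. A cost that violates (2.3) can still be minimized by $M^*$ for a particular flow, as Proposition 5.1 shows. We do not know whether every cost in $\mathcal H$ is minimized by $M^*$ for Brownian marginals. For the one-period problem, Proposition 5.2 determines only the first-order term.
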